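# Asynchronous Stochastic Approximation under Controlled Markov Noise: Linear Speedup of A3C

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous advantage actor-critic (A3C), $N$ workers follow their own trajectories and update a shared policy without waiting for each other. A speedup proportional to $N$ has been proved when workers can draw independent samples from the stationary distribution of the policy. For Markovian sampling, which is what the algorithm uses, the question has remained open. We answer it affirmatively. With a linear critic, A3C reaches an $\epsilon$-stationary policy, up to the approximation error of the critic, with $O(\epsilon^{-2}/N)$ samples per worker. This holds for $N=O(\epsilon^{-1})$ if delays are $O(N)$, for $N=O(\epsilon^{-3/4})$ if delays are arbitrary but independent of the samples, and for $N=O(\epsilon^{-1/2})$ if they may depend on the samples. The result follows from a general theorem on asynchronous stochastic approximation with parameter-dependent Markov noise. For that theorem, we show that all three exponents are sharp.

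## 1 Introduction

Stochastic approximation (SA) drives a parameter toward a zero of a vector field that is observed with noise [2, 3]. In reinforcement learning (RL), the observations come from a trajectory, so the noise is Markovian. In policy optimization it is also *controlled*, because the parameter being learned determines the transition law.

Collecting trajectories is slow, and a common remedy is to run many simulators at once. A3C [14] is the best-known asynchronous method of this kind. Shen, Zhang, Hong and Chen [16] gave its first finite-time analysis. Under i.i.d. sampling and bounded delays, they showed that $O(\epsilon^{-2.5}/N)$ samples per worker suffice. Under Markovian sampling they observed a speedup in experiments, but their bound gives none.

Khodadadian, Sharma, Joshi and Maguluri [9], who point out this gap, proved linear speedup under Markov noise for synchronous federated TD-learning and $Q$-learning. Their key idea concerns how far the parameter moves while a chain mixes. A deterministic bound on this displacement destroys the speedup. They bound it in mean square instead, after conditioning further into the past, so that the noises of different agents cancel. Their argument needs independent chains and a common clock, and A3C has neither.

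*We carry this idea over to chains that are coupled through the parameter and advance at unrelated speeds, and we use it to prove linear speedup for A3C under Markovian sampling.* Our contributions are as follows.

- In Section 3, we analyze asynchronous SA with controlled Markov noise, without assuming contraction or convexity. After $T$ updates in total, the error is $O(T^{-1/2})$ plus $N/T$, $(N/T)^{4/5}$ or $(N/T)^{2/3}$, depending on the class of delays.
- In the same section, we give matching lower bounds for these three terms. The exponent $4/5$ is caused by the memory of the chains. It persists under the delay-adaptive step sizes that achieve $N/T$ for i.i.d. noise.
- In Sections 4 and 5, we apply the theorem to the algorithm of [16]. The resulting complexity, $O(\epsilon^{-2}/N)$, also improves their i.i.d. bound and needs no bound on the delays.
- Section 6 outlines the argument. The appendices contain complete proofs.

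## 2 Related Work

**Single-node actor-critic.** Under Markovian sampling, two-timescale actor-critic needs $\tilde O(\epsilon^{-2.5})$ samples [19]. With proportional actor and critic step sizes, the rate $\epsilon^{-2}$ was obtained in [4] for i.i.d. samples and, up to logarithms, in [5] for Markovian samples. We use the joint Lyapunov function of [4].

**Federated RL with Markov noise.** Following [9], linear speedup was shown for federated SARSA [20] and federated actor-critic [18, 21]. These algorithms are synchronous, and the actor-critic methods use mini-batches. Delays under Markov noise are treated in [1] for one agent and in [7] for many agents, with linear speedup. Both assume a strongly monotone operator and chains that do not depend on the parameter. The asynchronous policy gradient method of [11] draws a fresh trajectory for each update.

**Asynchronous SGD with i.i.d. noise.** For arbitrary sample-independent delays, delay-adaptive step sizes give the rate $T^{-1/2}+N/T$ [10, 13]; see [22] for recent work on constant step sizes. With bounded gradients, the rate $T^{-1/2}+(N/T)^{2/3}$ holds even for sample-dependent delays [6, 13].

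**Techniques.** Besides the idea of [9], we use three classical tools. They are blocks of constant total step size [3, 15], the Poisson equation [2, 8], and the expansion of a dependent sum into one martingale per lag [12].

## 3 Asynchronous Stochastic Approximation with Controlled Markovian Noise

### 3.1 Single node

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$. For each $x\in\mathcal X$, let $P_x$ be a Markov kernel on a space $\mathcal Y$. Single-node SA is the recursion
$$Y_t\sim P_{x_t}(Y_{t-1},\cdot),\qquad x_{t+1}=\Pi\big(x_t+\alpha H(x_t,Y_t)\big).$$
Its mean field $h(x)$ is the stationary mean of $H(x,\cdot)$ under $P_x$. In nonconvex problems, the average squared stationarity error is $O(1/(\alpha T)+\alpha)$ [8], so $T=O(\epsilon^{-2})$ samples give accuracy $\epsilon$. As in [16], *linear speedup* means that $N$ workers need the same total, and hence $O(\epsilon^{-2}/N)$ samples each on average.

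### 3.2 Asynchronous stochastic approximation

> **Algorithm 1 (Asynchronous SA).**
> Fix $x_0\in\mathcal X$. Each worker $i$ holds an arbitrary initial state $Y^i$ and the pending update $H(x_0,Y^i)$.
> At tick $t=1,2,\dots$, one worker $i_t$ accesses the shared memory.
> 1. It writes its pending update $g_t$, setting $x_t=\Pi(x_{t-1}+\alpha g_t)$.
> 2. It reads $x_t$ and moves from its current state $Y_t^-$ to $Y_t\sim P_{x_t}(Y_t^-,\cdot)$.
> 3. Its pending update becomes $H(x_t,Y_t)$.

As in [13], a write and the following read form one access. Let $p(t)$ be the previous access of worker $i_t$, with $p(t)=0$ if there is none. The delay of $g_t$ is $t-1-p(t)$.

Let $\mathcal F_t$ be generated by the initial states, $Y_1,\dots,Y_t$ and $i_1,\dots,i_{t+1}$. Step 2 specifies the law of $Y_t$ given $\mathcal F_{t-1}$. We consider three classes of schedules $(i_t)$.

- An **adaptive** schedule is unrestricted. It may depend on all samples drawn so far, including pending ones. This covers simulators whose running time depends on the state.
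- An **oblivious** schedule is an arbitrary deterministic sequence. Random schedules generated independently of the sampling reduce to this case by conditioning.
- A **$D$-regular** schedule, where $D\ge N$, is oblivious and has $t-p(t)\le D$ for all $t$. Round robin is $N$-regular.

Our first assumption is geometric mixing for each frozen parameter. Define
$$f_m(x,y)=\int P_x^m(y,dy')\,H(x,y')-h(x),\qquad m\ge0 .$$

**Assumption 3.1.** There are $L\ge1$ and $\rho\in(0,1)$ such that, for every $y$, the maps $H(\cdot,y)$ and $h$ are bounded by $L$ and $L$-Lipschitz, and $f_m(\cdot,y)$ is bounded by $L\rho^m$ and $L\rho^m$-Lipschitz.

Lemma C.1 verifies this for uniformly ergodic kernels that are Lipschitz in $x$. The second assumption provides a Lyapunov function $M$ and an error measure $G$.

**Assumption 3.2.** There are a function $M\ge0$ with $L$-Lipschitz gradient, an $L$-Lipschitz function $G$, and constants $\kappa>0$, $\varepsilon_0\ge0$ such that, on $\mathcal X$,
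$$\|h\|\le G,\qquad \|\nabla M\|\le G,\qquad \langle\nabla M,h\rangle\le-\kappa\,(G^2-\varepsilon_0).$$

For SGD, one takes $h=-\nabla M$ and $G=\|\nabla M\|$. The last assumption concerns the projection and is vacuous if $\mathcal X=\mathbb R^d$.

**Assumption 3.3.** At every $x\in\partial\mathcal X$, we have $G(x)\ge1$ and $\langle\nabla M(x),v\rangle\ge0$ for every outward normal $v$.

### 3.3 Main result

Write $\mathrm{Err}_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\,G(x_t)^2$.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, there are $c,C>0$, depending only on $(L,\rho,\kappa)$, such that for $\alpha\le c/N$ and $T\ge1/\alpha$,*
$$\mathrm{Err}_T\le C\Big(\frac{M(x_0)+1}{\alpha T}+\alpha+\varepsilon_0+\Phi\Big),$$
*where*
$$\Phi=\begin{cases}(\alpha N)^2&\text{for adaptive schedules,}\\ (\alpha N)^4&\text{for oblivious schedules,}\\ 0&\text{for $D$-regular schedules with }\alpha^3N^2D\le c.\end{cases}\tag{1}$$

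The first three terms are those of a single node that makes all $T$ updates. The cost of asynchrony is $\Phi$, and the speedup comes from $\Phi$ being of higher order in $\alpha$. Substituting step sizes gives the following.

**Corollary 3.1.1.** *Let $\epsilon\in(0,1)$, and let $\alpha$ be a sufficiently small constant times the value below. Then $\mathrm{Err}_T\le\epsilon+C\varepsilon_0$ after the stated number of ticks.*

| Schedule | Step size | Total samples $T$ | Linear speedup for |
|---|---|---|---|
| adaptive | $\min\{\epsilon,\epsilon^{1/2}/N\}$ | $O(\epsilon^{-2}+N\epsilon^{-3/2})$ | $N=O(\epsilon^{-1/2})$ |
| oblivious | $\min\{\epsilon,\epsilon^{1/4}/N\}$ | $O(\epsilon^{-2}+N\epsilon^{-5/4})$ | $N=O(\epsilon^{-3/4})$ |
| $D$-regular | $\min\{\epsilon,(N^2D)^{-1/3}\}$ | $O(\epsilon^{-2}+(N^2D)^{1/3}\epsilon^{-1})$ | $N=O(\epsilon^{-1})$, if $D=O(N)$ |

The next theorem shows that none of the ranges in the last column can be enlarged.

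**Theorem 3.2.** *Let $N\ge8$, $T\ge2N$ and $\alpha>0$. In each case below, there are a schedule and an instance with*
$$\mathrm{Err}_T\ge c_0\min\Big\{1,\frac1{\alpha T}+\Phi^-\Big\},\qquad \Phi^-=\begin{cases}(\alpha N)^2&\text{adaptive,}\\(\alpha N)^4&\text{oblivious,}\\ \mathbf 1\{\alpha N\ge5\}&\text{round robin.}\end{cases}$$
*The instances have $\mathcal X=\mathbb R$, $|\mathcal Y|\le4$, $h=-M'$, $G=|M'|$, $\kappa=1$, $\varepsilon_0=0$ and $M(x_0)\le2$. The constants $L,\rho,c_0$ are universal. The oblivious bound remains valid if each update with positive delay is multiplied by a factor in $[0,1]$ determined by its delay.*

Minimizing over $\alpha$ gives lower bounds of order $(N/T)^{2/3}$, $(N/T)^{4/5}$ and $N/T$.

*Remark.* With i.i.d. noise, shrinking stale updates gives $N/T$ for every oblivious schedule [10, 13]. Theorem 3.2 shows that this fails under controlled Markov noise. A worker that returns after a long absence can read the newest parameter, but its state still reflects the old one. Its next update is then biased even if it has delay zero.

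## 4 Single-Agent Actor-Critic

Consider an MDP with a standard Borel state space, finitely many actions, transition kernel $\mathcal P$, rewards $|r(s,a,s')|\le1$, discount $\gamma\in(0,1)$ and initial law $\nu$. A policy $\pi_\theta$, with $\theta\in\mathbb R^{d_1}$, has score $\psi_\theta=\nabla\log\pi_\theta$, value function $V_\theta$, stationary law $\mu_\theta$ and normalized discounted visitation law $d_\theta$. Following [16], the objective is
$$J_\lambda(\theta)=(1-\gamma)\,\mathbb E_{s\sim\nu}V_\theta(s)-\lambda\,\mathbb E_{s\sim\nu_p}\mathrm{KL}\big(\pi_p(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$
Here $\lambda\ge0$, the pair $(\nu_p,\pi_p)$ is a fixed prior, and $J_\lambda(\theta_0)$ is finite.

The critic approximates $V_\theta$ by $\phi^\top\omega$. For a transition $o=(s,a,s')$, the TD error is
$$\delta(o,\omega)=r(o)+(\gamma\phi(s')-\phi(s))^\top\omega .$$
With $s\sim\mu_\theta$, write $\mathbb E[\delta(o,\omega)\phi(s)]=A_\theta\omega+b_\theta$. We make the standard assumptions [16, 19].

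**Assumption 4.1.** The following hold uniformly in $\theta$.

1. The score $\psi_\theta(s,a)$ is bounded by $C_\psi$ and is $C_\psi$-Lipschitz in $\theta$.
2. We have $\|\phi\|\le1$ and $z^\top A_\theta z\le-\sigma\|z\|^2$ for all $z$, where $\sigma>0$.
3. From any initial state, the law of the state after $m$ steps of $\pi_\theta$ is within total variation distance $C_0\rho_0^m$ of $\mu_\theta$, where $\rho_0<1$.

Define
$$\omega^*_\theta=-A_\theta^{-1}b_\theta,\qquad R_*=\sup_\theta\|\omega^*_\theta\|\le\frac1\sigma,\qquad \varepsilon_{\rm app}=\sup_\theta\,\mathbb E_{s\sim d_\theta}\big(V_\theta(s)-\phi(s)^\top\omega_\theta^*\big)^2 .$$
The approximation error $\varepsilon_{\rm app}$ is zero for a tabular critic.

## 5 Asynchronous Advantage Actor-Critic

Algorithm 2 is Algorithm 1 of [16] with its Markovian sampling option. The map $\Pi_R$ projects onto the centered ball of radius $R$.

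> **Algorithm 2 (A3C, as run by each worker).**
> Initialize $s,\hat s\sim\nu$, read $(\theta,\omega)=(\theta_0,\omega_0)$ with $\|\omega_0\|\le R$, and repeat.
> 1. Sample $o=(s,a,s')$ and $\hat o=(\hat s,\hat a,\hat s')$ using $\pi_\theta$ and $\mathcal P$. Sample $o_p\sim\nu_p\otimes\pi_p$.
> 2. Set $s\leftarrow s'$. With probability $\gamma$ set $\hat s\leftarrow\hat s'$, and otherwise draw $\hat s\sim\nu$.
> 3. At the worker's next tick $t$, write
> $$\theta_t=\theta_{t-1}+\alpha\big[\delta(\hat o,\omega)\psi_\theta(\hat o)+\lambda\psi_\theta(o_p)\big],\qquad \omega_t=\Pi_R\big(\omega_{t-1}+\beta\,\delta(o,\omega)\phi(o)\big),$$
> and read $(\theta,\omega)\leftarrow(\theta_t,\omega_t)$.

Here $\psi_\theta(\hat o)$ and $\phi(o)$ are evaluated at the first state-action pair and the first state of the transition.

**Theorem 5.1.** *Let Assumption 4.1 hold and let $R>R_*$. Let $\beta=\varrho\alpha$, where $\varrho$ is a sufficiently large problem-dependent constant. There are $c,C>0$, independent of $N,T,\alpha$ and the schedule, such that for $\alpha\le c/N$ and $T\ge1/\alpha$,*
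$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla J_\lambda(\theta_t)\|^2+\|\omega_t-\omega^*_{\theta_t}\|^2\Big]\le C\Big(\frac1{\alpha T}+\alpha+\Phi+\varepsilon_{\rm app}\Big),$$
*with $\Phi$ as in (1). In particular, in each range of Corollary 3.1.1, accuracy $\epsilon+C\varepsilon_{\rm app}$ is reached with $T/N=O(\epsilon^{-2}/N)$ samples per worker.*

This settles the Markovian case left open in [16]. The algorithm uses no mini-batches, discards no samples and keeps all stale updates. The bound has no logarithmic factors.

## 6 Proof Sketch

### 6.1 The challenge

Consider round robin. A worker needs $\tau$ of its own steps to mix, which takes $N\tau$ ticks. During that time the parameter can move by $\alpha N\tau$. Charging this displacement to every sample gives an error of order $1/(\alpha T)+\alpha N\tau$, and the speedup is lost.

The remedy in [9] is to show that the displacement is much smaller in mean square. There, cross terms between agents factor by independence. Here, every sample changes the kernels of all workers. Moreover, without a delay bound, there is no window in which all chains mix.

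### 6.2 Going back along each worker's own clock

We expand each update backward through the accesses of the worker that produced it. The $m$-th step back yields a martingale difference of size $\rho^m$. It also yields a bias, bounded by $\rho^m$ times the distance the parameter moved between two consecutive accesses. For fixed $m$, the martingale differences of different updates belong to different ticks. They are therefore orthogonal, which replaces independence.

### 6.3 Bias inherited from earlier blocks

We divide time into blocks of about $1/\alpha$ ticks and let $\Delta_b$ be the root-mean-square displacement in block $b$. Bias created inside a block is absorbed by the drift. Let $R_b$ be the bias inherited from earlier blocks.

Each worker carries a bounded amount of bias into a block, so $R_b\lesssim\alpha N$. Each worker also exports the displacement of a given block with bounded total weight, so $\sum_bR_b\lesssim\alpha N\sum_b\Delta_b$. Multiplying these bounds gives $\sum_bR_b^2\lesssim(\alpha N)^2\sum_b\Delta_b$. Young's inequality then produces $(\alpha N)^4$.

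## 7 Conclusion

A3C with a linear critic has linear speedup under Markovian sampling, even when delays are unbounded and depend on the samples. For the underlying SA recursion with a constant step size, we determined the order of the largest number of workers that retains this speedup in three classes of schedules. The lower bounds concern that general recursion, and we do not claim that A3C attains them on some MDP. We have also not optimized the dependence of the constants on the mixing time or the discount factor.

# Appendices

Appendix A proves the lower bounds, Appendix B the general upper bound, and Appendix C the result for A3C.

## A Lower Bounds for Asynchronous Stochastic Approximation

We prove Theorem 3.2. It suffices to give one instance for each term. Every instance below satisfies Assumption 3.1 with universal constants, by Lemma C.1. Let $F$ be the function with $F(0)=0$ and $F'(x)=\max\{-1,\min\{x,1\}\}$.

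**The term $1/(\alpha T)$.** Let $v=\min\{1,(\alpha T)^{-1/2}\}$. Let $M'$ equal $-v$ on $(-\infty,1/v]$, rise to $0$ with slope one, and vanish afterwards. Normalize $\min M=0$, and take $H=-M'$ and $x_0=0$. Then $M(0)\le2$. Under any schedule, $x_t\le\alpha vT\le1/v$ for $t\le T$. Hence $\mathrm{Err}_T=v^2$, also when stale updates are scaled down.

**Large step sizes.** Take $M=F$, $x_0=1$ and
$$H(x,y)=-F'(x)+y,\tag{2}$$
with $y$ i.i.d. uniform on $\{-2,2\}$. Every update has the sign of its $y$ and magnitude at least $1$. Thus one of any two consecutive iterates satisfies $|x|\ge\alpha/2$. If $\alpha>1/4$, the error is bounded below by a constant under every schedule. The schedule that uses only one worker has no stale updates, so it also covers the scaled variant. From now on, assume $\alpha\le1/4$.

**Adaptive schedules.** Use (2). In each round of $N$ ticks, serve every worker once, starting with those whose pending update has the majority sign. This produces at least $N/2$ monotone iterates spaced at least $\alpha$ apart. At most $N/4+1$ of them satisfy $|x|<\alpha N/8$. So at least $N/8$ iterates per round have $|F'|\ge\min\{1,\alpha N/8\}$. At least $T/(2N)$ rounds end before tick $T$, which gives the bound.

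**Round robin.** Suppose $\alpha N\ge5$. Take $M=F$ and $H=-F'$, and set $x_t=1$ for $t\le0$. Then $x_t=x_{t-1}-\alpha F'(x_{t-N})$.

Consider a maximal run of at least $N$ consecutive iterates that are $\ge1$. After its first $N$ iterates, $x$ falls by $\alpha$ per tick. The run therefore ends at some tick $s$ with $x_s<1+\alpha$, and
$$x_{s+j}\le x_s-\alpha\min\{j,2N-j\}\qquad(0\le j\le2N).$$
Put $j_0=\lceil2/\alpha\rceil+1\le N/2$. Then $x_{s+j}\le-1$ for $j_0\le j\le2N-j_0$, which is again at least $N$ ticks. By symmetry the pattern repeats forever. Hence $\mathrm{Err}_T\ge1/2$.

**Oblivious schedules.** We build a periodic objective with a long gentle descent and a short rise. Idle workers repeatedly push the iterate over the rise. Set
$$n=\min\{N-1,\lfloor1/(4\alpha)\rfloor\},\qquad w=\alpha n/2\le1/8,\qquad v=w^2/32 .$$
All functions below have period $8$. On $[0,8]$, let
$$M'(x)=-v+\max\{0,\;w/2-|x-w/2|\}.$$
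This integrates to zero, so $M$ is periodic, and we normalize $\min M=0$. Note that $|M'|\le w/2$ everywhere and $M'=-v$ on $[w,8]$.

Choose $2$-Lipschitz functions $\chi,k$ with values in $[0,1]$ such that

- $\chi=1$ on $[-2,2]$ and $\chi=0$ on $[3,5]$;
- $k=1$ on $[-\frac12,\frac12]$ and $k=0$ on $[1,7]$.

The state is $(y,y')\in\{0,1\}^2$. Under $P_x$ it moves to $(Z,y)$, where $Z\sim\mathrm{Bernoulli}(\chi(x))$. Let
$$H(x,(y,y'))=-M'(x)+k(x)\,y\,(1-y').$$
Call the last term the *kick*. Its stationary mean is $k\chi(1-\chi)=0$, so $h=-M'$.

Start from $x_0=1/2$, with every state equal to $(1,1)$. Call workers $2,\dots,n+1$ *slow*. Each cycle starts with $x\in[w,\frac12]$ modulo $8$ and has four phases.

- (a) Serve worker 1 until $x\ge4$.
- (b) Serve each slow worker once.
- (c) Serve worker 1 until $x\ge8-\alpha v$.
- (d) Serve each slow worker twice in a row.

We check the course of a cycle by induction.

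Worker 1 reads only points where $M'=-v$. Whenever it reads a point with $k>0$, its previous read had $\chi=1$, so $y'=1$ and there is no kick. Hence all its updates equal $v$, and phase (c) ends in $[8-\alpha v,8)$.

The updates written in phase (b) were computed in state $(1,1)$, so they move $x$ by at most $\alpha nw/2$ in total. Each slow worker therefore reads a point of $[3,5]$. It obtains $y=0$ and the pending update $v$.

In phase (d), the first access of a slow worker writes this update and reads a point where $\chi=k=1$. Its state becomes $(1,0)$, so its next update contains a kick of $1$. The second access writes that update with delay zero and leaves the worker in state $(1,1)$. The iterate is nondecreasing throughout this phase. Its total advance is at least $\alpha n(1-w/2)=2w-w^2\ge w+\alpha v$ and at most $\alpha n(1+2v)\le1/2$. So all reads in this phase do have $\chi=k=1$, and the cycle ends in $[8+w,8+\frac12]$.

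All updates are deterministic, so the schedule is a deterministic sequence. Scaling stale updates by factors in $[0,1]$ affects none of the estimates. Outside phase (d), $|M'(x_t)|=v$. Phase (a) lasts at least $3/\alpha\ge2n$ ticks, while phase (d) lasts $2n$. Therefore
$$\mathrm{Err}_T\ge v^2/2\ge c_0\min\{1,\alpha N\}^4 .\qquad\blacksquare$$

## B Analysis of Asynchronous Stochastic Approximation

### B.1 Preliminaries

Write $|Z|_2=(\mathbb E\|Z\|^2)^{1/2}$. Let $\eta_0\le1$ be a constant chosen in Proposition B.1, and assume $\alpha\le\eta_0$. Put $K=\lfloor\eta_0/\alpha\rfloor$ and $\eta=\alpha K\in[\eta_0/2,\eta_0]$. Block $b\ge0$ is the set of ticks $I_b=(bK,(b+1)K]$. With $s=bK$, define
$$G_b=|G(x_s)|_2,\qquad\Delta_b=\max_{u\in I_b}|x_u-x_s|_2,\qquad E_u=\alpha\sum_{t=s+1}^u\big(g_t-h(x_s)\big)\quad(u\in I_b).$$
These are finite because $\|x_t-x_{t-1}\|\le\alpha L$. Sums over blocks run over $0\le b<B=\lceil T/K\rceil$.

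The letter $C$ denotes constants that depend only on $(L,\rho,\kappa)$ and not on $\eta_0$. The symbol $\lesssim$ also allows dependence on $\eta_0$. We say that nonnegative numbers $(e_b)$ are *admissible* if
$$\max_{u\in I_b}|E_u|_2\le C\big(\sqrt\alpha+\eta\Delta_b+e_b\big)\quad\text{for all }b.\tag{3}$$

### B.2 Proof of Theorem 3.1

The proof rests on three propositions.

**Proposition B.1 (Drift over blocks).** *If $\eta_0$ is small enough in terms of $(L,\rho,\kappa)$ and $(e_b)$ is admissible, then*
$$S:=\sum_b(G_b^2+\Delta_b^2)\lesssim M(x_0)+B(\alpha+\varepsilon_0)+\sum_be_b^2 .$$

**Proposition B.2 (Adaptive schedules).** *For every schedule, $e_b=\alpha N$ is admissible.*

**Proposition B.3 (Oblivious schedules).** *For an oblivious schedule, there is an admissible sequence with*
$$\sum_be_b^2\lesssim(\alpha N)^2\Big(1+\sum_b\Delta_b\Big).\tag{4}$$
*If the schedule is $D$-regular, this sequence also satisfies*
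$$\sum_be_b^2\lesssim(\alpha N)^2\Big(1+(1+\alpha D)\sum_b\Delta_b^2\Big).\tag{5}$$

*Proof of Theorem 3.1.* We claim that
$$S\lesssim M(x_0)+1+B(\alpha+\varepsilon_0+\Phi).\tag{6}$$
For adaptive schedules, this follows from Propositions B.1 and B.2.

For oblivious schedules, insert (4) into Proposition B.1. For every $\zeta>0$,
$$(\alpha N)^2\sum_b\Delta_b\le\zeta S+B(\alpha N)^4/\zeta .$$
Taking $\zeta$ to be a small constant lets us move $\zeta S$ to the left side.

For $D$-regular schedules, use (5). Since $(\alpha N)^2(1+\alpha D)\le c^2+c$, the sum of the $\Delta_b^2$ can be moved to the left side when $c$ is small. This proves (6).

For $bK\le t<(b+1)K$, we have $\mathbb E\,G(x_t)^2\le2G_b^2+2L^2\Delta_b^2$. Also $T\ge1/\alpha\ge K$, so $\alpha T\le B\le2T/K$. Thus $\mathrm{Err}_T\lesssim S/B$, and (6) gives the theorem. $\blacksquare$

### B.3 Proof of Proposition B.1

Let $q_t=x_t-x_{t-1}-\alpha g_t$. If $q_t\ne0$, then $x_t\in\partial\mathcal X$, the vector $-q_t$ is an outward normal at $x_t$, and $\|q_t\|\le\alpha L$. By Assumption 3.3, in all cases
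$$\|q_t\|\le\alpha L\,G(x_t),\qquad\langle\nabla M(x_t),q_t\rangle\le0 .$$
For $t\in I_b$, it follows that
$$|q_t|_2\le C\alpha(G_b+\Delta_b),\qquad\mathbb E\langle\nabla M(x_s),q_t\rangle\le L\Delta_b\,|q_t|_2 .\tag{7}$$
For $u\in I_b$,
$$x_u-x_s=\alpha(u-s)h(x_s)+E_u+\sum_{t=s+1}^uq_t .\tag{8}$$
Put $a_b=\sqrt\alpha+e_b$. By (3), (7) and (8), $\Delta_b\le C(\eta G_b+\eta\Delta_b+a_b)$. For small $\eta_0$, this yields
$$\Delta_b\le C(\eta G_b+a_b).\tag{9}$$

Now apply smoothness of $M$ to (8) with $u=s+K$. Using Assumption 3.2, then (3), (7) and (9), we obtain
$$\begin{aligned}\mathbb EM(x_{s+K})-\mathbb EM(x_s)&\le-\kappa\eta(G_b^2-\varepsilon_0)+G_b|E_{s+K}|_2+C\eta\Delta_b(G_b+\Delta_b)+\tfrac L2\Delta_b^2\\&\le-\kappa\eta(G_b^2-\varepsilon_0)+C\big(\eta^2G_b^2+G_ba_b+a_b^2\big)\\&\le-\tfrac12\kappa\eta\,G_b^2+\kappa\eta\,\varepsilon_0+Ca_b^2/\eta .\end{aligned}$$
The last line uses Young's inequality and a sufficiently small $\eta_0$. Summing over $b$ and using $M\ge0$ bounds $\sum_bG_b^2$. Then (9) bounds $\sum_b\Delta_b^2$. $\blacksquare$

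### B.4 Proof of Proposition B.2

The updates written during $(s,u]$ and those computed during $(s,u]$ differ by at most two per worker. Hence
$$\Big\|\sum_{t=s+1}^u\big(g_t-H(x_t,Y_t)\big)\Big\|\le2LN .$$
Let $U=\sum_{m\ge1}f_m$, which is bounded and Lipschitz in $x$. Since $P_xf_m(x,\cdot)=f_{m+1}(x,\cdot)$, the variables
$$\xi_t=f_0(x_t,Y_t)+U(x_t,Y_t)-U(x_t,Y_t^-)$$
are bounded martingale differences with respect to $(\mathcal F_t)$. By the Lipschitz properties of $h$ and $U$,
$$H(x_t,Y_t)-h(x_s)=\xi_t+U(x_s,Y_t^-)-U(x_s,Y_t)+r_t,\qquad\|r_t\|\le C\|x_t-x_s\| .$$
Sum this over $t\in(s,u]$. The $U$ terms telescope separately for each worker, so their sum has norm at most $CN$. Therefore $|E_u|_2\le C\alpha(\sqrt K+K\Delta_b+N)$. Since $\alpha\sqrt K\le\sqrt\alpha$, this is (3). $\blacksquare$

### B.5 Proof of Proposition B.3

**Step 1: backward expansion.** Suppose tick $t$ is the $n$-th access of its worker, where $n=n(t)$. Let $t_m=p^m(t)$, so that $t=t_0>t_1>\dots>t_n=0$. Let $Y_{t_n}$ denote that worker's initial state. Then $g_t=H(x_{t_1},Y_{t_1})$, and $Y^-_{t_m}=Y_{t_{m+1}}$ for $m<n$.

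For $k,m\ge1$, define
$$\xi_k^m=f_{m-1}(x_k,Y_k)-f_m(x_k,Y_k^-).$$
This variable is $\mathcal F_k$-measurable, has mean zero given $\mathcal F_{k-1}$, and has norm at most $2L\rho^{m-1}$. Telescoping in $m$ gives
$$\begin{aligned}g_t-h(x_t)={}&\sum_{m=1}^{n-1}\xi^m_{t_m}+f_{n-1}(x_0,Y_{t_n})+\big[h(x_{t_1})-h(x_{t_0})\big]\\&+\sum_{m=1}^{n-1}\big[f_m(x_{t_m},Y_{t_{m+1}})-f_m(x_{t_{m+1}},Y_{t_{m+1}})\big].\end{aligned}\tag{10}$$
Index the brackets by $m=0,\dots,n-1$. The $m$-th has norm at most $2L\rho^md(t,m)$, where
$$d(t,m)=\min\{1,\|x_{t_m}-x_{t_{m+1}}\|\}.$$

**Step 2: summation over a block.** Multiply (10) by $\alpha$ and sum over $t\in(s,u]$. Replacing $h(x_t)$ by $h(x_s)$ costs at most $L\eta\Delta_b$ in $|\cdot|_2$.

For fixed $m$, the map $t\mapsto t_m$ is injective on $\{t:n(t)>m\}$. It is also deterministic, because the schedule is oblivious. Thus the variables $\xi^m_{t_m}$ are orthogonal for fixed $m$. The martingale terms contribute at most
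$$\alpha\sum_{m\ge1}2L\rho^{m-1}\sqrt K\le C\sqrt\alpha .$$

The initial states contribute at most $L\iota_b$, where $\iota_b=\alpha\sum_{t\in I_b}\rho^{n(t)-1}$. Summing worker by worker gives $\sum_b\iota_b\le\alpha N/(1-\rho)$, and so
$$\sum_b\iota_b^2\le C(\alpha N)^2.\tag{11}$$

For $t\in I_b$ and $0\le m<n(t)$, call the pair $(t,m)$ *local* if $t_{m+1}\ge bK$, and *inherited* otherwise. A local pair has $|d(t,m)|_2\le2\Delta_b$, so local pairs contribute at most $C\eta\Delta_b$. Inherited pairs contribute at most $2LR_b$, where
$$R_b=\alpha\sum_{\substack{(t,m)\text{ inherited}\\ t\in I_b}}\rho^m\,|d(t,m)|_2 .$$
Hence $e_b=\iota_b+R_b$ is admissible.

**Step 3: bias entering a block.** If $(t,m)$ is inherited, then $t$ is among the first $m+1$ accesses of its worker in its block. So for each $m$, a block has at most $(m+1)N$ inherited pairs. Since $d\le1$,
$$R_b\le C\alpha N.\tag{12}$$

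Call $(t_{m+1},t_m]$ the *gap* of the pair $(t,m)$. Splitting the gap at block boundaries shows that $|d(t,m)|_2\le2\sum_{b'}\Delta_{b'}$, where the sum is over the blocks that meet the gap. Let $w_{bb'}$ be the sum of $\rho^m$ over inherited pairs with $t\in I_b$ whose gap meets $I_{b'}$. Then $w_{bb'}=0$ for $b'>b$, and
$$R_b\le2\alpha\sum_{b'}w_{bb'}\Delta_{b'} .\tag{13}$$

**Step 4: bias leaving a block.** Fix $b'$, $m$ and a worker. We count that worker's inherited pairs $(t,m)$, in any block, whose gap meets $I_{b'}$.

- Suppose $t_{m+1}<b'K$. Then the gap contains $b'K$. For a fixed worker and fixed $m$ the gaps are disjoint, so there is at most one such pair.
- Suppose $b'K\le t_{m+1}<(b'+1)K$. Since the pair is not local, $t>(b'+1)K$. Thus $t$ is among the worker's first $m+1$ accesses after $(b'+1)K$.

Consequently,
$$\sum_bw_{bb'}\le N\sum_{m\ge0}(m+2)\rho^m\le CN.\tag{14}$$

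**Step 5: conclusion.** By (12), (13) and (14),
$$\sum_bR_b^2\le C\alpha N\sum_bR_b\le C(\alpha N)^2\sum_b\Delta_b .$$
Together with (11), this proves (4).

If the schedule is $D$-regular, each gap meets at most $2+D/K$ blocks. The count in Step 3 then gives $\sum_{b'}w_{bb'}\lesssim N(1+\alpha D)$. Applying Cauchy–Schwarz in (13) and then using (14),
$$\sum_bR_b^2\le4\alpha^2\sum_b\Big(\sum_{b'}w_{bb'}\Big)\sum_{b'}w_{bb'}\Delta_{b'}^2\lesssim(\alpha N)^2(1+\alpha D)\sum_b\Delta_b^2 .$$
Together with (11), this proves (5). $\blacksquare$

## C Asynchronous Advantage Actor-Critic

In this appendix, $\lesssim$ and $O(\cdot)$ hide problem-dependent constants. We use two standard perturbation facts and include their proofs for completeness.

**Lemma C.1.** *Suppose that each $P_x$ has a stationary law $\bar\mu_x$ and that, uniformly in $x,x',y$,*
$$\|P_x^m(y,\cdot)-\bar\mu_x\|_{TV}\lesssim\rho_1^m,\qquad\|P_x(y,\cdot)-P_{x'}(y,\cdot)\|_{TV}\lesssim\|x-x'\|,$$
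*where $\rho_1\in(0,1)$. Let $H$ be bounded and Lipschitz in $x$, uniformly in $y$. Then $\bar\mu_x$ is Lipschitz in total variation, and Assumption 3.1 holds for every $\rho\in(\rho_1,1)$.*

**Lemma C.2.** *Under Assumption 4.1, the maps $J_\lambda$ and $\theta\mapsto\omega_\theta^*$ have bounded, Lipschitz derivatives.*

### C.1 Proofs

*Proof of Lemma C.1.* For a bounded function $F$, the function $u_x=\sum_{m\ge0}(P_x^mF-\bar\mu_xF)$ satisfies $\|u_x\|_\infty\lesssim\|F\|_\infty$ and $u_x-P_xu_x=F-\bar\mu_xF$. Integrating against $\bar\mu_{x'}$ gives
$$\bar\mu_{x'}F-\bar\mu_xF=\bar\mu_{x'}(P_{x'}-P_x)u_x .\tag{15}$$
Hence $\bar\mu_x$ and $h$ are Lipschitz.

Let $Q_xF=P_xF-\bar\mu_xF$. In the operator norm on bounded functions, $\|Q_x^m\|\lesssim\rho_1^m$ and $\|Q_x-Q_{x'}\|\lesssim\|x-x'\|$. The identity
$$Q_x^m-Q_{x'}^m=\sum_{l=0}^{m-1}Q_x^l(Q_x-Q_{x'})Q_{x'}^{m-1-l}$$
gives $\|Q_x^m-Q_{x'}^m\|\lesssim m\rho_1^{m-1}\|x-x'\|$. Since $f_m(x,\cdot)=Q_x^mH(x,\cdot)$ for $m\ge1$, the claim follows. $\blacksquare$

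*Proof of Lemma C.2.* For fixed $\theta$, the successive transitions $o$ in Algorithm 2 form a Markov chain, and so do the transitions $\hat o$. The first chain is uniformly ergodic by Assumption 4.1. The second restarts from $\nu$ with probability $1-\gamma$, so it is uniformly ergodic at rate $\gamma$, and its stationary state law is $d_\theta$.

Both kernels depend on $\theta$ only through the factor $\pi_\theta(a|s)$ of the new transition. Since $\nabla\pi_\theta=\pi_\theta\psi_\theta$, Assumption 4.1 gives
$$\sum_a|\pi_{\theta'}-\pi_\theta|\lesssim\|\theta'-\theta\|,\qquad\sum_a\big|\pi_{\theta'}-\pi_\theta-\pi_\theta\langle\psi_\theta,\theta'-\theta\rangle\big|\lesssim\|\theta'-\theta\|^2 .\tag{16}$$
Thus Lemma C.1 applies to both chains. For fixed bounded $F$, it shows that $u_\theta$ is bounded and Lipschitz in $\theta$. Inserting (16) into (15) yields
$$\bar\mu_{\theta'}F-\bar\mu_\theta F=\langle\bar\mu_\theta(\psi_\theta u_\theta),\theta'-\theta\rangle+O(\|\theta'-\theta\|^2).$$
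So $\nabla(\bar\mu_\theta F)=\bar\mu_\theta(\psi_\theta u_\theta)$, which is bounded and Lipschitz.

The entries of $A_\theta$ and $b_\theta$ are stationary means for the first chain. Since $\|A_\theta^{-1}\|\le1/\sigma$, the claim for $\omega^*_\theta$ follows. The unregularized objective is the stationary mean of $r$ for the second chain. The regularization term has gradient $\lambda\,\mathbb E\,\psi_\theta(o_p)$, which is bounded and Lipschitz. $\blacksquare$

*Proof of Theorem 5.1.* Algorithm 2 is Algorithm 1 with $x=(\theta,\omega)$, $\mathcal X=\mathbb R^{d_1}\times\{\|\omega\|\le R\}$, $y=(o,\hat o,o_p)$ and
$$H(x,y)=\big(\delta(\hat o,\omega)\psi_\theta(\hat o)+\lambda\psi_\theta(o_p),\;\varrho\,\delta(o,\omega)\phi(o)\big).$$
We verify the three assumptions of Section 3.

*Mixing.* The function $H$ is bounded and Lipschitz on $\mathcal X$. The kernel $P_x$ is the product of the two kernels in Lemma C.2 and an i.i.d. draw. Lemma C.1 therefore gives Assumption 3.1.

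*Drift.* Put $z=\omega-\omega_\theta^*$ and $\Gamma=\nabla J_\lambda(\theta)$. The policy gradient theorem [17] states that
$$\Gamma=\mathbb E\big[(r+\gamma V_\theta(s')-V_\theta(s))\,\psi_\theta(s,a)\big]+\lambda\,\mathbb E\,\psi_\theta(o_p),$$
where $s\sim d_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$. With $W=\phi^\top\omega-V_\theta$, it follows that
$$h(x)=(\Gamma+e,\;\varrho A_\theta z),\qquad e=\mathbb E\big[(\gamma W(s')-W(s))\,\psi_\theta(s,a)\big].$$
Since $d_\theta=(1-\gamma)\nu+\gamma\,\mathrm{Law}(s')$, we have $\gamma\,\mathbb E|W(s')|\le\mathbb E|W(s)|$. Hence
$$\|e\|\le2C_\psi\big(\|z\|+\sqrt{\varepsilon_{\rm app}}\big).$$

Let $M(x)=1-J_\lambda(\theta)+\frac12\|z\|^2\ge0$. Its gradient is $(-\Gamma-(\mathrm D\omega_\theta^*)^\top z,\;z)$, where $\mathrm D$ denotes the Jacobian. This gradient is Lipschitz on $\mathcal X$, by Lemma C.2 and the boundedness of $z$. Let $L_*=\sup_\theta\|\mathrm D\omega^*_\theta\|$, and take $\varrho\ge(1+12C_\psi^2+2L_*^2)/\sigma$. Then
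$$\begin{aligned}\langle\nabla M,h\rangle&\le-\|\Gamma\|^2+\|\Gamma\|\|e\|+L_*\|z\|(\|\Gamma\|+\|e\|)-\varrho\sigma\|z\|^2\\&\le-\tfrac12\|\Gamma\|^2+\tfrac32\|e\|^2+\big(\tfrac32L_*^2-\varrho\sigma\big)\|z\|^2\\&\le-\tfrac12\big(\|\Gamma\|^2+\|z\|^2\big)+12C_\psi^2\,\varepsilon_{\rm app}.\end{aligned}$$

Define the Lipschitz function $G=\Lambda(\|\Gamma\|+\|z\|+\sqrt{\varepsilon_{\rm app}})$. Choose $\Lambda\ge\max\{1,(R-R_*)^{-1}\}$ large enough that $\|h\|\le G$ and $\|\nabla M\|\le G$. Since $G^2\le3\Lambda^2(\|\Gamma\|^2+\|z\|^2+\varepsilon_{\rm app})$, Assumption 3.2 holds with $\kappa=1/(6\Lambda^2)$ and $\varepsilon_0=O(\varepsilon_{\rm app})$.

*Projection.* On $\partial\mathcal X$ we have $\|\omega\|=R$, so $\|z\|\ge R-R_*$ and $G\ge1$. The outward normals are the nonnegative multiples of $(0,\omega)$, and $\langle z,\omega\rangle\ge R^2-RR_*>0$. This is Assumption 3.3.

Finally, $\|\Gamma\|^2+\|z\|^2\le G^2$. Theorem 3.1 and Corollary 3.1.1 complete the proof. $\blacksquare$
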